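# Anti-monotone coupling-from-the-past for dilute repulsive systems: the threshold e

Claude

*Autonomous unpublished manuscript*

**Abstract**

Häggström and Nelander proved that their anti-monotone coupling-from-the-past algorithm terminates almost surely with an unbiased sample. We bound its running time for binary systems on $n$ sites with repulsive interactions, hard or soft, among at most $k$ sites at a time. If a certain branching number $K$ is below $\mathrm e$, and the system is sufficiently dilute (small activities, little overlap between interactions), then the unmodified algorithm needs $O(n\log n)$ updates on average. The constant $\mathrm e$ is best possible for this class. For each $K>\mathrm e$ there are dilute systems with rapidly mixing Gibbs samplers on which exponentially many queries are needed by every sampler that is valid for all anti-monotone measures and sees only conditional probabilities. As an application, the algorithm draws exact samples of $G(N,c/\sqrt N)$ conditioned to be triangle-free in $O(N^2\log N)$ expected updates whenever $c<\sqrt{\mathrm e/2}$.

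Keywords: exact sampling, coupling-from-the-past, hypergraph hard-core model, triangle-free graphs.

## 1. Introduction

The coupling-from-the-past method of PROPP and WILSON (1996) turns a monotone Gibbs sampler into an exact sampler, at the cost of a logarithmic factor over the mixing time. Building on KENDALL (1998), HÄGGSTRÖM and NELANDER (1998) gave a version for anti-monotone systems. Their Theorem 2.2 says that it terminates almost surely and is unbiased, provided that the minimal or the maximal configuration has positive probability. The proof gives only an exponential bound on the running time. Their simulations also led them to ask whether anti-monotone simulation is in general harder than monotone simulation.

The usual polynomial bounds for algorithms of this type rest on one-step contraction; see HÄGGSTRÖM and NELANDER (1999) and HUBER (2004). For the hard-core model on graphs of degree $\Delta$, contraction reaches activity about $1/\Delta$, or $2/\Delta$ with Huber's modified chain. The uniqueness threshold of the tree is about $\mathrm e/\Delta$. For Ising models, PÉRON and BUDZYNSKI (2026) prove fast coalescence of the single-site algorithm under Dobrushin's condition, and observe numerically that it persists up to tree uniqueness on sparse random graphs.

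For pair interactions, other methods do reach that threshold. EFTHYMIOU *et al.* (2019) couple two Gibbs samplers on graphs of large degree and girth at least 7, and the preprints arXiv:2612.19537 and arXiv:2612.31093 construct different exact samplers on graphs of bounded degree.

Less is known for interactions among three or more sites. HERMON, SLY and ZHANG (2019) and QIU, WANG and ZHANG (2022) treat uniformly distributed independent sets in hypergraphs with large edges, a regime disjoint from ours. At low density, JENSSEN *et al.* (2024) show that the Gibbs sampler for triangle-free $G(N,c/\sqrt N)$ mixes rapidly when $c<1/\sqrt2\approx0.707$. The reduction of GÖBEL *et al.* (2024) makes such a sampler exact at the cost of a further polynomial factor.

We prove that for dilute repulsive systems the original algorithm stops after $O(n\log n)$ updates up to the threshold $K=\mathrm e$ (Theorem 2.1). For large degrees this is the uniqueness threshold of the regular linear hypertree; see JENSSEN *et al.* (2026). The degrees may be bounded or unbounded, and no regularity is required. For triangle-free graphs the range becomes $c<\sqrt{\mathrm e/2}\approx1.166$.

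Section 2 contains this theorem and its proof. Section 3 shows that the constant cannot be raised, and answers the question of Häggström and Nelander affirmatively in an oracle model. Section 4 treats examples. We first describe the systems.

Let $V$ be a set of $n\ge2$ sites, and identify $\xi\in\{0,1\}^V$ with a subset of $V$. We write $A+u$ for $A\cup\{u\}$ and $A-u$ for $A\setminus\{u\}$. Let $\mathcal E$ be a family of subsets of $V$, called edges, with sizes between $2$ and $k$, none containing another. The letters $f,g$ always denote edges.

**Definition 1.1.** *Given $p_v\in(0,1)$ and $\zeta_f\in(0,1]$, the corresponding **repulsive system** is the probability measure*
$$\pi(\xi)\propto\prod_{v\in\xi}\frac{p_v}{1-p_v}\prod_{f\subseteq\xi}(1-\zeta_f).$$
*With $p(A)=\prod_{u\in A}p_u$ and $w(v,f)=\zeta_f\,p(f-v)$, its **branching number** is*
$$K=\max_v\sum_{f\ni v}(|f|-1)\,w(v,f).$$

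The conditional probability that $v$ is occupied, given the rest of $\xi$, is
$$q_v(\xi)=\frac{p_v\rho}{1-p_v+p_v\rho},\qquad\text{where }\rho=\prod_{f\ni v,\ f-v\subseteq\xi}(1-\zeta_f).\tag{1}$$
This decreases in $\xi$, which is what it means for $\pi$ to be anti-monotone.

Put $c(f,u,A)=\zeta_f\,p_u\,p(f\setminus(A+u))$. Let $\mathcal E(f,A)$ be the set of edges $g\ne f$ that meet both $A$ and $f\setminus A$.

**Definition 1.2.** *For $0<\delta\le1/4$, the system is **$\delta$-dilute** if all $p_v\le\delta$ and, whenever $v\in A\subseteq V$,*
$$\sum_{f\ni v,\ f\cap A\ne\{v\}}\ \sum_{u\in f-v}c(f,u,A)\le\delta|A|\qquad\text{if }|A|\le\delta^{-1}\log n,\tag{D1}$$
$$\sum_{f:\ f\cap A=\{v\}}w(v,f)\sum_{g\in\mathcal E(f,A)}\zeta_g\,p(g\setminus(A\cup f))\le\delta\qquad\text{if }|A|\le\delta^{-1}.\tag{D2}$$

Informally, a search through occupied edges rarely returns to the set $A$ of sites it has already visited. Note that $c(f,u,A)\ge w(v,f)$ for $v\in f\cap A$ and $u\in f-v$, with equality if $f\cap A=\{v\}$.

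**Example 1.1: Hard-core models.** Taking all $\zeta_f=1$ gives the hard-core model on the hypergraph $(V,\mathcal E)$. If all edges have size $k$, all $p_v=p$, and the maximum degree is $\Delta$, then $K=(k-1)\Delta p^{k-1}$.

**Example 1.2: The Ising antiferromagnet in a field.** Here $k=2$ and $1-\zeta_f=\mathrm e^{4J}$ with $J<0$. On any graph, the system is $\delta$-dilute as soon as $K\le3$, all $p_v\le\delta$ and all $\zeta_f\le\delta^2/3$.

**Example 1.3: Forbidden subgraphs.** Let $V$ be the edge set of the complete graph on $N$ vertices, and let $\mathcal E$ consist of the copies of a graph $F$. The hard-core model is then $G(N,p)$ conditioned to contain no copy of $F$.

## 2. The algorithm and its running time

### 2.1. Anti-monotone coupling-from-the-past

The algorithm evolves two configurations $L\subseteq U$. An update picks a uniform site $v$ and a uniform number $s\in[0,1]$. Afterwards $v\in U$ if and only if $s\le q_v(L)$, and $v\in L$ if and only if $s\le q_v(U)$. Updates preserve nesting $L'\subseteq L\subseteq U\subseteq U'$ of two pairs.

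The pair is started from $(\emptyset,V)$ at times $-1,-2,-4,\dots$, reusing the random numbers, until $L=U$ at time $0$. By Theorem 2.2 of HÄGGSTRÖM and NELANDER (1998), for every anti-monotone $\pi$ with $\pi(\emptyset)>0$ this happens almost surely and the common value has law $\pi$. Let $T_*$ be the least $T$ for which a start at time $-T$ succeeds. Fewer than $4T_*$ updates are made in total.

We use (1) for all $\xi$. Häggström and Nelander instead define $q_v$ on impossible configurations as a minimum over possible subconfigurations. This can only increase $q_v(U)$, and it never affects $q_v(L)$, since $L$ lies below a trajectory of the Gibbs sampler. Their pair is thus nested inside ours, and the following theorem covers both conventions.

**Theorem 2.1.** *For every $k\ge2$ and $0<K_0<\mathrm e$ there are $\delta>0$ and $C_0<\infty$ such that every $\delta$-dilute repulsive system with edges of size at most $k$ and $K\le K_0$ satisfies*
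$$P(T_*>jC_0\,n\log n)\le2^{-j},\qquad j=1,2,\dots$$
*In particular, the algorithm returns an exact sample after $O(n\log n)$ updates on average.*

We trace disagreements between $L$ and $U$ backwards in time, as in FERRARI, FERNÁNDEZ and GARCIA (2002) and HERMON, SLY and ZHANG (2019). Counting all possible paths would require $K<1$. The gain comes from paths being blocked by sites whose values are already decided. We compute this effect on a tree and then transfer it to the system. A weight function accounts for the information gathered on the way, which is what allows $\delta$ to be independent of $n$.

Throughout this section, $C$ denotes constants depending only on $k$.

### 2.2. Continuous time

Give each site an independent rate-one Poisson process of *rings* on $\mathbb R$. A ring $x$ has a site $v(x)$ and a time $t(x)$. A ring at $v$ carries the following independent marks:

- an integer $N_x$ with $P(N_x=j)=(1-p_v)p_v^j$ for $j\ge0$;
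- for each $i\ge1$ and $f\ni v$, a *switch* $(x,i,f)$, which is on with probability $\zeta_f$.

The ring *admits* $\xi$ if, for some $1\le i\le N_x$, all switches $(x,i,f)$ with $f-v\subseteq\xi$ are off. This has probability $1-E(1-\rho)^{N_x}=q_v(\xi)$. At the ring, put $v$ in $U$ if and only if $x$ admits $L$, and in $L$ if and only if $x$ admits $U$. Two ordered Bernoulli variables are determined in law by their means, so this is the update of Section 2.1. It also preserves nesting.

Call $x$ *live* if $N_x\ge1$, and *dead* otherwise. Let $Z(t)$ be the set of sites whose last ring before $t$ is live. We also call $(x,i,f)$ a *clause*, and call it *primary* if $i=1$. Its *children* are the last rings before $t(x)$ at the sites of $f-v(x)$. The *age* of a child $y$ is $t(x)-t(y)$. The clause is *active* if $i\le N_x$, its switch is on, and all its children are live.

Start the pair from $(\emptyset,Z(0))$ at time $0$. Let $X^-(x)\le X^+(x)$ be the values written into $L$ and $U$ by the ring $x$. For $t(x)\le0$ these are $(0,1)$ if $x$ is live and $(0,0)$ otherwise. For $t(x)>0$,
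$$X^\pm(x)=1\iff\text{for some }1\le i\le N_x,\text{ no active clause }(x,i,f)\text{ has }X^\mp=1\text{ at all its children.}\tag{2}$$
Call $x$ *undecided* if $X^-(x)\ne X^+(x)$. Rule (2) implies:

(∗) *An undecided ring at a positive time has an active clause whose children all have $X^+=1$ and include an undecided ring.*

### 2.3. The tree

Consider the following branching process, stopped at generation $R$. Independently for each $f\ni v$, an individual of type $v$ has with probability $w(v,f)$ a *family* of children, one of each type in $f-v$. Children have independent exponential ages of mean one.

Individuals of generation $R$ are *leaves*, and get $(X^-,X^+)=(0,1)$. Any other individual has $X^\pm=1$ if and only if none of its families has $X^\mp=1$ throughout. A leaf is *linked* if all its ancestors are undecided, and every family on its line of descent has $X^+=1$ throughout. Let $\nu_R(v)$ be the expected number of linked leaves when the root has type $v$, and put $\nu_R=\max_v\nu_R(v)$.

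For $k=2$ this is essentially the game studied by HOLROYD and MARTIN (2021), where $\mathrm e$ is the threshold for draws on Poisson trees. The square-root substitution below comes from proofs of correlation decay; compare MICHELEN and PERKINS (2023), and the belief propagation operator of JENSSEN *et al.* (2026).

**Lemma 2.2.** *Let $\gamma=(K_0/\mathrm e)^{1/4}$. If $K\le K_0$ and all $p_v\le\delta\le\min(1/4,1-\gamma)$, then $\nu_R\le8k\,\mathrm e^{8k/(1-\gamma)}\gamma^{R-1}$ for $R\ge1$.*

**Proof.** For $h\in[0,\infty)^V$ write $h(A)=\sum_{u\in A}h_u$ and
$$\Psi(h)_v=-\sum_{f\ni v}\log\bigl(1-w(v,f)\mathrm e^{-h(f-v)}\bigr).$$
Since $w(v,f)\le\delta$, we have $\Psi\le4$. The Cauchy–Schwarz inequality and $s\mathrm e^{-s}\le1/\mathrm e$ give
$$\frac1{1-\delta}\sum_{f\ni v}w(v,f)\mathrm e^{-h(f-v)}\sum_{u\in f-v}\sqrt{h_u}\le\frac{\sqrt{\Psi(h)_v}}{1-\delta}\Bigl(\sum_{f\ni v}w(v,f)(|f|-1)\,h(f-v)\mathrm e^{-h(f-v)}\Bigr)^{1/2}\le\gamma\sqrt{\Psi(h)_v}.\tag{3}$$
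By differentiation, (3) shows that the map $s\mapsto\sqrt{\Psi(s^2)}$ contracts the maximum norm by the factor $\gamma$. (For a site in no edge, the corresponding coordinate is identically zero.)

For $r\ge1$, let $\exp(-h^\pm_{r,v})$ be the probability that $X^\pm=1$ at a root of type $v$ when $R=r$. Then $h_1^+=0$, $h_1^-=\Psi(0)$ and $h^\pm_{r+1}=\Psi(h_r^\mp)$. The contraction yields
$$0\le h^-_r-h^+_r\le8\gamma^{r-1}.$$

Put $m_r(v)=\nu_r(v)\exp(h^+_{r,v})$. If a linked leaf descends from a child $u$ in the family $f$ of the root, then it is linked in the subtree of $u$, the other members of that family have $X^+=1$, and no other family has $X^-=1$ throughout. By independence,
$$m_{r+1}(v)\le\frac1{1-\delta}\sum_{f\ni v}w(v,f)\,\mathrm e^{-h^+_r(f-v)}\sum_{u\in f-v}m_r(u).$$
Likewise $m_1\le2k\,h_1^-\le4k(h_1^-)^{1/2}$.

Suppose that $m_r\le a(h_r^-)^{1/2}$. Replacing $h_r^+$ by $h_r^-$ in the last display costs at most a factor $\exp(8k\gamma^{r-1})$. Applying (3) and $\Psi(h_r^-)=h^+_{r+1}\le h^-_{r+1}$, we get
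$$m_{r+1}\le a\gamma\exp(8k\gamma^{r-1})\,(h^-_{r+1})^{1/2}.$$
The lemma follows by induction, since $\nu_r(v)\le m_r(v)$ and $h^-_r\le4$. ∎

### 2.4. Histories

A *history* $H$ consists of:

1. finitely many live rings, called *known*, each with a (possibly empty) interval immediately after it in which its site does not ring;
2. a list of primary clauses at known rings, declared active, whose children are determined by item 1;
3. a list of known rings declared to have $N_x\ge2$;
4. a list of primary clauses at known rings, declared inactive.

We write $|H|$ for the number of known rings, and call all other rings *new*. Under the law $P_H^+$, the data in items 1–3 are imposed, and the new rings form independent Poisson processes outside the prescribed intervals. Let $H^-$ be the event in item 4. We require $P^+_H(H^-)>0$ and set $P_H=P_H^+(\,\cdot\mid H^-)$.

If a clause at a known ring $a$ is found to be active, we *extend* $H$ to $H'$ by adding its children, with intervals reaching to $t(a)$. If the clause is primary we also add it to item 2, and the conditional law is then $P_{H'}$. If it is not primary, the conditional law is still $P_{H'}$ on events determined before time $t(a)$, because $N_a$ and the non-primary switches of $a$ are independent of everything else.

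**Lemma 2.3.** *(a) We have $P_H(E)\le P_H^+(E)$ for events $E$ of the following two kinds:*

- *at given sites, the last rings before a given time are live, their times lie in a given set, and (optionally) a given switch of a known ring is on;*
- *a given site has no dead ring in a given bounded interval.*

*(b) Let $a$ be known, $f\ni v(a)$ and $u\in f-v(a)$. Let $A$ contain $v(a)$ and every site with a known ring before $a$. Let $E_i$ be the event that $(a,i,f)$ is active and its child at $u$ is new. Write $r$ for the age of that child and $r'$ for the total age of the other new children. Then for $\varphi\ge0$ and $0\le\theta\le1/4$,*
$$\sum_{i\ge1}E_H\bigl[\varphi(r)\mathrm e^{\theta r'};E_i\bigr]\le C\,c(f,u,A)\int_0^\infty\varphi(r)\mathrm e^{-r}dr.$$

**Proof.** (a) For the first kind, condition also on the times of the rings in question. The conditioned law is obtained from a sample of $P_H^+$ by inserting live rings at these times (unless already known), deleting the subsequent rings at these sites up to the given time, and turning the switch on. For the second kind, it is obtained by deleting the dead rings in the interval. These operations can only enlarge the sets $Z(t)$, so no active clause at a known ring becomes inactive. Hence the conditioning does not increase the probability of $H^-$, and Bayes' formula gives (a).

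(b) By (a), and the independence of $N_a$ from the rest, we may compute under $P^+_H$. There the sites are independent, and at a site $u'$ a new live child of age $r$ has density at most $p_{u'}\mathrm e^{-r}$. So $u$ contributes at most $p_u\int\varphi(r)\mathrm e^{-r}dr$, any other site $u'\notin A$ at most $2p_{u'}$, and any other site in $A$ at most $3$. If $E_i$ is possible, the clause is not listed in item 2, so its switch contributes $\zeta_f$. Finally $\sum_iP_H(N_a\ge i)\le3$. ∎

### 2.5. Following a disagreement

Fix parameters $0<\theta\le1/(2k)$ and $\tau>0$, to be chosen later. Let $\omega(r)=\mathrm e^r$ for $r\le0$ and $\omega(r)=2+r$ for $r>0$. With sums over known rings, define
$$\Phi(t,H)=\sum_y\omega(t-t(y)),\qquad b(t,H)=\sum_y\min(1,\mathrm e^{t-t(y)}).$$
For $s\le t$, put $I=\int_s^tb(r,H)\,dr$. Term by term, one checks that
$$\Phi(t,H)-\Phi(s,H)=I+\#\{y:s\le t(y)<t\},\qquad I\ge b(t,H)-b(s,H),\qquad I\ge(1-\mathrm e^{s-t})\,b(t,H).\tag{4}$$

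A *state* is a pair $(x,H)$ with $x$ known in $H$. Its weight is
$$W(x,H)=\exp\bigl(\theta\,\Phi(t(x),H)-\theta\,t(x)/2\bigr).$$
If some known ring has a time $\le0$, then $W(x,H)\ge1$.

Let $A(t,H)$ be the set of sites with a known ring before $t+\tau$. There are at most $\mathrm e^\tau b(t,H)$ such rings. Call $x$ *isolated* in $H$ if it is the only known ring at its site before $t(x)+\tau$, and items 2–4 say nothing about $N_x$ or the clauses at $x$. Let $Q(x,H)$ be the event that $x$ is undecided and no active clause at $x$ has an undecided child known in $H$.

In the next two lemmas we fix a state with $W(x,H)<1/3$ and $|H|\le\delta^{-1}\log n$, and write $t=t(x)$. We assume that $M_0,M_1$ are numbers such that all states $(y,H')$ with $t(y)\le t$ and $|H'|\le|H|+2/\theta$ satisfy
$$P_{H'}(y\text{ undecided})\le M_0W(y,H'),\qquad P_{H'}(Q(y,H'))\le M_1W(y,H')\ \text{ if $y$ is isolated.}\tag{5}$$

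**Lemma 2.4.** *There is $C_1=C_1(k)\ge1$ such that, with $\Gamma=C_1\theta^{-2}$,*
$$\frac{P_H(x\text{ undecided})}{W(x,H)}\le\min\Bigl\{\Gamma\Bigl(\frac1{\theta\, b(t,H)}+\delta\Bigr)M_0,\ \ \Gamma M_1+\Gamma\delta\,|A(t,H)|\,M_0\Bigr\}.$$

**Proof.** Suppose that $x$ is undecided, and let $a$ be the earliest undecided known ring. Its time is positive. By (∗), some active clause $(a,i,f)$ has an undecided child. Let $y$ be the earliest such child, and extend $H$ by this clause to $H'$. Then $y$ is new and is the earliest undecided ring known in $H'$, so $Q(y,H')$ holds.

We take a union bound over $a,i,f$ and $u=v(y)$, and apply (5). It remains to sum the expected weights $W(y,H')$.

Let $a$ be the $j$th known ring before $x$, where $j=0$ means $a=x$. Put $I=\int_{t(a)}^tb(r,H)\,dr$ and $b_a=b(t(a),H)\ge1$. The ring $a$ alone contributes $t-t(a)$ to $I$, so (4) gives
$$W(a,H)\le\mathrm e^{-\theta j-\theta I/2}\,W(x,H).\tag{6}$$
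With $r,r'$ as in Lemma 2.3, (4) also gives
$$W(y,H')\le W(a,H)\exp\bigl(\theta\,[\,2k+r'+r/2-b_a(1-\mathrm e^{-r})\,]\bigr).$$
Since $1-\mathrm e^{-r}\ge\frac12\min(r,1)$,
$$\int_0^\infty\exp\bigl(\theta r/2-\theta b_a(1-\mathrm e^{-r})-r\bigr)dr\le\frac6{\theta b_a}.$$

Let $A_a$ be the set of sites with a known ring at or before time $t(a)$, so that $|A_a|\le b_a$. By Lemma 2.3(b), the triple $(a,f,u)$ contributes expected weight at most
$$\frac{C}{\theta b_a}\,c(f,u,A_a)\,W(a,H).\tag{7}$$
By (D1), $\sum_{f,u}c(f,u,A_a)\le3+\delta b_a$.

For the first bound, either $b_a\ge b(t,H)/2$, or else $I\ge b(t,H)/2$ by (4). In both cases $\mathrm e^{-\theta I/2}/b_a\le4/(\theta b(t,H))$. Now combine (6), (7) and $\sum_j\mathrm e^{-\theta j}\le2/\theta$, using $M_0$ for every term.

For the second bound, let $A=A(t,H)\supseteq A_a$. If $f\cap A=\{v(a)\}$, then $y$ is isolated in $H'$, and we use $M_1$. These terms have total weight at most $C\theta^{-2}W(x,H)$. For the other terms we use $M_0$, together with $c(f,u,A_a)\le c(f,u,A)$ and (D1). ∎

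**Lemma 2.5.** *Suppose that $x$ is isolated and $\mathrm e^\tau b(t,H)+1/\theta\le B\le\delta^{-1}\log2$. Put $\kappa=2\theta^{-1}(2B\delta+3\mathrm e^{-\tau/2})$. Then for every $R\ge1$ there is $C_R$, depending only on $k$ and $R$, with*
$$\frac{P_H(Q(x,H))}{W(x,H)}\le5\Bigl(\nu_R+\frac\kappa\theta\Bigr)M_1+C\Bigl(\sqrt{C_R\theta^7+\kappa/\theta}+\frac{B\delta}\theta\Bigr)M_0.$$

**Proof.** *Step 1: the exploration.* We grow a tree of rings from $x$, breadth first, down to generation $R$. Let $A$ always denote $A(t,\cdot)$ for the current history. At a tree ring $z$ of generation less than $R$, with site $v$, go through the edges $f\ni v$ in a fixed order.

- If $f\cap A\ne\{v\}$, skip $f$.
- Otherwise ask whether $(z,1,f)$ is active. If not, add it to item 4. If so, *accept* it: extend the history, and make its children a family of $z$.

Each tree ring is then the only known ring at its site before $t+\tau$.

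Let $\Lambda=\sum(2+t-t(y))$, summed over tree rings $y\ne x$. This is the increase in $\Phi(t,\cdot)$. We *abort* as soon as $\theta\Lambda>1$. The tree therefore has at most $1/(2\theta)+k\le1/\theta$ rings, and at most $B$ known rings precede $t+\tau$. The exploration splits into at most $2/\theta$ *phases*, during each of which $z$ and $A$ are constant. Let $H'$ be the final history and $A'=A(t,H')$.

*Step 2: comparison with the branching process.* Consider a question about $(z,1,f)$, asked when the history is $\tilde H$. Under $P^+_{\tilde H}$, the clause is active with probability $w(v,f)$ and its children have independent exponential ages. By Lemma 2.3(a), the corresponding measure on ages under $P_{\tilde H}$ is smaller. Write its total mass as $w(v,f)(1-\epsilon_f)$.

We bound $\epsilon_f$ in the manner of BOPPANA and SPENCER (1989). Draw independent exponential ages, and make the clause active by the operation in the proof of Lemma 2.3. By Bayes' formula, $\epsilon_f$ is the $P_{\tilde H}$-probability that this activates some clause $(a,1,g)$ listed in item 4. There are two cases.

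If $t(a)\ge t+\tau$, some site of $f-v$ must have no ring in $(t,t+\tau)$, and in particular no dead one. These sites lie outside $A$. By Lemma 2.3(a), this case has probability at most $(|f|-1)\mathrm e^{-\tau/2}$.

If $t(a)<t+\tau$, then $g$ meets both $A$ and $f-v$. Moreover $g\ne f$, since otherwise $v(a)=v$ and hence $a=z$, whereas $(z,1,f)$ has not been listed. So $g\in\mathcal E(f,A)$. The switch of $(a,1,g)$ must be on, and $g\setminus(A\cup f)\subseteq Z(t(a))$. By Lemma 2.3(a), this has probability at most $\zeta_g\,p(g\setminus(A\cup f))$. There are at most $B$ choices of $a$.

By (D2), the sum of $w(v,f)\epsilon_f$ over one phase is thus at most $3\mathrm e^{-\tau/2}+B\delta$. By (D1), the sum of $w(v,f)$ over the edges skipped in one phase is at most $B\delta$. Coupling step by step, we can make the exploration agree with the branching process of Section 2.3, until it ends or aborts, except with probability $\kappa$.

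*Step 3: aborted explorations.* In the branching process, the number of families of an individual is a sum of independent Bernoulli variables with total mean at most $3$. Hence $E\Lambda^8\le C_R$ there, and $P_H(\text{abort})\le C_R\theta^8+\kappa$.

Just before the aborting acceptance, $t-t(z)\le\Lambda\le1/\theta$. Just after it, $\theta\Lambda$ is therefore at most $C$ plus $\theta$ times the total age of the new children. Summing over the questions in all phases gives $E_H[\mathrm e^{2\theta\Lambda};\text{abort}]\le C/\theta$. Since $W(x,H')=\mathrm e^{\theta\Lambda}W(x,H)$, (5) and the Cauchy–Schwarz inequality give
$$P_H(x\text{ undecided, abort})\le C\sqrt{C_R\theta^7+\kappa/\theta}\;M_0W(x,H).$$

From now on suppose that there is no abort. Then $W(x,H')\le\mathrm e\,W(x,H)<1$, so all tree rings have positive times.

*Step 4: defects.* Call a clause *harmless* if it is at $x$ and all its children are known in $H$. A *defect* is either

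- a tree ring $z$ with $N_z\ge2$, or
- an active clause $(z,1,g)$ at a tree ring, with $g\cap A'\neq\{v(z)\}$, which is neither accepted nor harmless.

Leaves count as tree rings here. We take a union bound over the possible defects. For each we extend $H'$ to a history $H''$ recording it, and apply (5) to $(x,H'')$. The ratio $W(x,H'')/W(x,H)$ is at most $C\mathrm e^{\theta r''}$, where $r''$ is the total age of the children added.

Each event $N_z\ge2$ has probability at most $\delta$. By Lemma 2.3(b) and (D1), the defective clauses at $z$ having a child not known in $H'$ contribute at most $CB\delta$ to the expected ratio.

There remain defective clauses $(z,1,g)$ whose children are all known in $H'$. For these, $g\subseteq A'$, and $g\not\subseteq A(t,H)$ because the clause is not harmless. Consider the acceptance, say of $(z',1,f)$, at which $g$ first became contained in the growing set. With $A$ taken just before it, $g\subseteq A\cup f$ and $g$ meets $f\setminus A$.

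We claim that $g\ne f$. Otherwise $z$ is either $z'$, in which case the clause was accepted, or a child of $z'$, in which case its child at $v(z')$ precedes $z'$ and is not known. Since no edge contains another, $g$ also meets $A$, so $g\in\mathcal E(f,A)$.

Each such $g$ gives at most $k$ possible defects, each of probability at most $\zeta_g$. The edge $f$ is accepted with conditional probability at most $w(v(z'),f)$. By (D2), the expected contribution is at most $C\delta$ per phase. Altogether,
$$P_H(x\text{ undecided, no abort, some defect})\le CB\delta\,\theta^{-1}M_0W(x,H).$$

*Step 5: no defect.* In this case all tree rings have $N_z=1$. The active clauses in generations below $R$ are the accepted ones, together with harmless ones at $x$. By (2) and induction from the leaves, the true interval $[X^-,X^+]$ of each tree ring other than $x$ lies inside the interval computed on the tree as in Section 2.3.

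Suppose that $Q(x,H)$ holds. The clause supplied by (∗) at $x$ is not harmless, so it was accepted. Also no accepted clause at $x$ has $X^-=1$ throughout. Thus $x$ is undecided in the tree computation too. Applying (∗) repeatedly, we reach an undecided leaf $y$ which is linked. The active clauses at $y$ meet $A'$ only in $v(y)$, so $Q(y,H')$ holds.

Every leaf $y$ is isolated in $H'$, and
$$W(y,H')\le\mathrm e^{3\theta\Lambda/2}W(x,H)\le5W(x,H).$$
The set of linked leaves is determined by the exploration, and by Step 2 its expected size is at most $\nu_R+\kappa/\theta$. A union bound and (5) give the remaining term of the lemma. ∎

**Proof of Theorem 2.1.** Put $\varepsilon=1/(4\Gamma)=\theta^2/(4C_1)$. Choose constants, depending only on $k$ and $K_0$, in the following order:

1. $R$ such that Lemma 2.2 gives $\nu_R\le1/25$;
2. $\theta$ such that the term $C\sqrt{C_R\theta^7}$ from Lemma 2.5 is less than $\varepsilon/4$;
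3. $b_0$ such that $\Gamma/(\theta b_0)\le\varepsilon/8$;
4. $\tau$ sufficiently large, and $B=\mathrm e^\tau b_0+1/\theta$;
5. $\delta$ sufficiently small.

Lemmas 2.4 and 2.5 then bound the ratio of probability to weight as follows.

| Case | Event | Bound |
|---|---|---|
| $b(t,H)\ge b_0$ | $x$ undecided | $\varepsilon M_0/4$ |
| $b(t,H)<b_0$ | $x$ undecided | $\Gamma M_1+M_0/4$ |
| $b(t,H)<b_0$, $x$ isolated | $Q(x,H)$ | $M_1/4+\varepsilon M_0/4$ |

For states with $W(x,H)\ge1/3$, both ratios are trivially at most $3$.

Define $T$ by $\mathrm e^{\theta T/2}=48n/\varepsilon$, and let $m_*=\lceil\log_2(48n/\varepsilon)\rceil$. For $0\le m\le m_*$, consider the states with $t(x)\le T$ and $|H|\le2(m_*-m+1)/\theta$. If $\delta$ is small, they all have $|H|\le\delta^{-1}\log n$, for every $n\ge2$. Let $M_0^{(m)},M_1^{(m)}$ be the best constants in (5) for these states, and put
$$S_m=\max\bigl(\varepsilon M_0^{(m)},M_1^{(m)}\bigr).$$
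Since $W\ge\mathrm e^{-\theta T/2}$, we have $S_0\le2^{m_*}$. The table gives $S_{m+1}\le\max(3,S_m/2)$. Hence $S_{m_*}\le3$.

Fix a site, and condition on its last ring before $T$. If that ring is live, this gives a history with one known ring. The probability that $L$ and $U$ differ at this site at time $T$ is therefore at most
$$\frac3\varepsilon\int_0^\infty\mathrm e^{\theta-\theta(T-r)/2}\,\mathrm e^{-r}dr\le\frac6\varepsilon\,\mathrm e^{-\theta T/2}=\frac1{8n}.$$

Now start from $(\emptyset,V)$ at time $-\log(8n)$. With probability at least $7/8$ every site rings before time $0$, and the pair is then nested inside $(\emptyset,Z(0))$. So it has coalesced by time $T$ with probability at least $3/4$.

By Markov's inequality, the number of rings used exceeds $\ell=\lceil4n(T+\log(8n))\rceil$ with probability at most $1/4$. Thus $\ell=O(n\log n)$ discrete updates give coalescence with probability at least $1/2$. By nesting, $T_*>j\ell$ requires failure in $j$ independent blocks of $\ell$ updates. ∎

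## 3. Systems with branching number above e

Call a randomized algorithm a *universal sampler* if

- it learns about a measure on $\{0,1\}^V$ only by querying conditional probabilities $q_v(\xi)$, and
- for every strictly positive anti-monotone measure, it halts almost surely with an output within total variation distance $1/4$ of that measure.

The algorithm of Häggström and Nelander is a universal sampler, with two queries per update.

Given $k$, $K_1$ and $p$, let $\pi_n$ be the repulsive system in which every $k$-set is an edge, all $p_v=p$, and all $\zeta_f=\zeta$, where
$$(k-1)\binom{n-1}{k-1}\zeta\,p^{k-1}=K_1.$$

**Theorem 3.1.** *Fix $k\ge2$, $K_1>\mathrm e$ and $0<\delta\le1/4$. For every sufficiently small fixed $p$ there is $c>0$ such that, for all large $n$, the system $\pi_n$ is $\delta$-dilute with $K=K_1$, and*

*(a) its Gibbs sampler has mixing time $O(n\log n)$;*

*(b) every universal sampler, run on $\pi_n$, makes more than $\mathrm e^{cn}$ queries with probability at least $1/2$.*

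For monotone measures on $\{0,1\}^V$, the Propp–Wilson algorithm needs only $O(\log n)$ times the mixing time. By Theorem 3.1, no universal sampler for anti-monotone measures has a comparable guarantee. Part (a) uses the coupling of LEVIN, LUCZAK and PERES (2010), and part (b) adapts the hidden partition argument of FEIGE, MIRROKNI and VONDRÁK (2011).

**Proof.** Take $p\le\delta$. Since $\zeta=O(n^{1-k})$, the left sides of (D1) and (D2) are $O(|A|/n)$ and $O(1/n)$. So the system is $\delta$-dilute for large $n$.

(a) Let $q(j)\le p$ be the value of (1) when $j$ other sites are occupied. It decreases in $j$. The number of occupied sites moves up from $j$ with probability $(1-j/n)q(j)$, and down with probability $(j/n)(1-q(j-1))$. The probabilities of going up from $j$ and down from $j+1$ sum to at most $1$, and the drift at $j$ exceeds that at $j+1$ by at least $1/n$. An order-preserving coupling therefore makes two counts equal within $O(n\log n)$ steps, with high probability.

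From then on, pair each site occupied only in the first copy with a site occupied only in the second, and pair all other sites with themselves. Update paired sites to the same value. The counts stay equal. If there are $j$ disagreeing pairs, one of them disappears with probability at least $j/(2n)$, and none is created. Another $O(n\log n)$ steps suffice.

(b) Let $\lambda=p/(1-p)$ and $D=K_1/((k-1)p^{k-1})$, and let $s$ be the binary entropy function. Write $m=|\xi|/n$. The logarithm of the weight of $\xi$ is
$$|\xi|\log\lambda+\binom{|\xi|}k\log(1-\zeta)=n\bigl(m\log\lambda-Dm^k/k+o(1)\bigr).$$
The mixed second difference of the left side in two distinct sites is $-((k-1)Dm^{k-2}+o(1))/n$. Both error terms are uniform in $\xi$.

Let $\mu$ maximize $\phi(m)=s(m)+m\log\lambda-Dm^k/k$. The equation $\phi'(\mu)=0$ shows that $\mu<p$, and that $y=(k-1)D\mu^{k-1}$ satisfies
$$y\mathrm e^y=K_1\Bigl(\frac{1-\mu}{1-p}\Bigr)^{k-1}\ge K_1>\mathrm e.$$
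Hence $y(1-\mu)>1$ if $p$ is small, and we can choose $\beta,\beta'$ with
$$\frac1{\mu(1-\mu)}<\beta<\beta'<(k-1)D\mu^{k-2}.$$

Take a smooth $\chi:\mathbb R\to[0,1]$ with $\chi(\mu)=1$, supported in a compact interval on which $(k-1)Dm^{k-2}>\beta'$. Take a smooth, compactly supported $\psi_0$ that vanishes near $0$ and satisfies $|\psi_0''|\le\beta$ and $\psi_0(1)>1/(2\mu(1-\mu))$. This is possible because $\psi_0(1)$ can be made arbitrarily close to $\beta/2$. For a small fixed $d_0>0$, put $\psi(d)=d_0^2\,\psi_0(d/d_0)$, and choose $\eta>0$ such that $\psi=0$ on $[-2\eta,2\eta]$.

For $\sigma\in\{-1,1\}^V$, define
$$d(\xi)=\frac1n\sum_{v\in\xi}\sigma_v,\qquad\pi^\sigma(\xi)\propto\pi_n(\xi)\exp\bigl(n\,\chi(m)\,\psi(d(\xi))\bigr).$$
The mixed second differences of the added exponent are at most $(\beta+O(d_0))/n$, and vanish unless $m$ is within $2/n$ of the support of $\chi$. For small $d_0$ and large $n$, all mixed second differences of $\log\pi^\sigma$ are thus nonpositive. So $\pi^\sigma$ is strictly positive and anti-monotone.

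Let $\sigma$ be uniform. With probability $1-o(1)$ we have $|\sum_v\sigma_v|\le n^{2/3}$. In that case, consider the configurations with density $\mu\pm d_0+o(1)$ on the sites where $\sigma_v=\pm1$. For small $d_0$,
$$\psi(d_0)>s(\mu)-\tfrac12\bigl(s(\mu+d_0)+s(\mu-d_0)\bigr),$$
so their total weight is at least $\exp(n(\phi(\mu)+c'))$ for some $c'>0$. The configurations with $|d(\xi)|\le\eta$ have total weight at most $\exp(n(\phi(\mu)+o(1)))$. Hence $\pi^\sigma(|d|\le\eta)=o(1)$. A universal sampler run on $\pi^\sigma$ therefore outputs a configuration with $|d|\le\eta$ with probability at most $1/4+o(1)$.

Now run the sampler on $\pi_n$, independently of $\sigma$. Put $c=\eta^2/4$, and let $E$ be the event that it makes at most $\mathrm e^{cn}$ queries. By Hoeffding's inequality, any fixed $\xi$ has $|d(\xi)|>\eta$ with probability at most $2\mathrm e^{-\eta^2n/2}$. So on $E$, outside an event of probability $o(1)$, all queried configurations and the output satisfy $|d|\le\eta$. The run on $\pi^\sigma$ with the same random numbers then receives the same answers and gives the same output. Thus $P(E)\le1/4+o(1)$. ∎

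## 4. Some applications

### 4.1. Hard-core examples

Consider Example 1.1 with all edges of size $k$ and all $p_v=p$. Let $\Delta_j$ be the largest number of edges containing a given $j$-set. Let $\Delta_*$ be the maximum, over $u\ne v$, of the number of $(k-1)$-sets $S$ such that both $S+u$ and $S+v$ are edges. Put
$$\eta=\max\Bigl(p,\ \Delta_*p^{k-1},\ \max_{2\le j<k}\Delta_jp^{k-j}\Bigr).$$
Smallness of $\eta$ is modelled on the tree-likeness condition of JENSSEN *et al.* (2026). A hypergraph is *linear* if $\Delta_2\le1$.

**Proposition 4.1.** *For each $k$ and $\delta$ there is $\eta_0>0$ with the following property. If $K\le3$, $\eta\le\eta_0$, and either the hypergraph is linear or $\eta(\log n)^{k-2}\le\eta_0$, then the system is $\delta$-dilute.*

**Proof.** Grouping the edges in (D1) by $f\cap A$ bounds the sum by $k^2|A|^{k-1}\eta$. In a linear hypergraph at most $|A|$ edges occur, so the sum is at most $kp|A|$. Either hypothesis gives (D1).

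In (D2), first consider edges $g\not\subseteq A\cup f$. They meet $A\cup f$ in between $2$ and $k-1$ sites, and so contribute at most $3(|A|+k)^k\eta$.

For $g\subseteq A\cup f$, let $j=|g\setminus A|\ge1$. If $j=k-1$, then $g=(f-v)+u$ with $u\in A-v$, and these terms contribute at most $|A|\Delta_*p^{k-1}\le|A|\eta$. If $j\le k-2$, choose first $g\cap A$, then $g$, and then $f\supseteq(g\setminus A)+v$. Each choice of $g\cap A$ contributes at most $\Delta_{k-j}\Delta_{j+1}p^{k-1}\le\eta^2$. Since $|A|\le1/\delta$, (D2) follows for small $\eta_0$. ∎

A linear hypergraph with $k\ge3$ has $\Delta_*=0$, and hence $\eta=p$. Theorem 2.1 therefore gives the following.

**Corollary 4.2.** *For each $k\ge3$ and $K_0<\mathrm e$ there is $\Delta_0$ with the following property. If $\Delta\ge\Delta_0$ and $(k-1)\Delta p^{k-1}\le K_0$, then on every linear $k$-uniform hypergraph with degrees at most $\Delta$, the algorithm samples the hard-core model in $O(n\log n)$ expected updates. The same holds for $k=2$ on graphs in which any two vertices have at most $\Delta/\Delta_0$ common neighbours.*

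### 4.2. Random graph examples

Let $F$ be a graph with $h$ vertices, $k$ edges and minimum degree at least two. It is *strictly 2-balanced* if every proper subgraph with $h'\ge3$ vertices and $j$ edges satisfies $(j-1)/(h'-2)<(k-1)/(h-2)$. Cycles, and complete graphs on at least three vertices, are examples.

**Corollary 4.3.** *Let $F$ be as above and strictly 2-balanced. Let $p=cN^{-(h-2)/(k-1)}$, where $c>0$ is fixed and*
$$2k(k-1)c^{k-1}<\mathrm e\,|\mathrm{Aut}(F)|.$$
*Then the algorithm samples $G(N,p)$ conditioned to be $F$-free, exactly, in $O(N^2\log N)$ expected updates as $N\to\infty$. For the triangle, the condition is $c<\sqrt{\mathrm e/2}$.*

**Proof.** Each site lies in at most $2kN^{h-2}/|\mathrm{Aut}(F)|$ copies of $F$, so $K$ is bounded by a constant below $\mathrm e$.

A set of $j$ sites spanning $h'$ vertices lies in $O(N^{h-h'})$ copies. If it lies in any copy and $2\le j<k$, strict balance makes $N^{h-h'}p^{k-j}$ decay as a power of $N$.

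If $S+u$ and $S+v$ are both copies, then by the degree assumption both have the vertex set of $S$. This set contains the endpoints of $u$ and $v$, of which there are at least three. So $\Delta_*=O(N^{h-3})$ and $\Delta_*p^{k-1}=O(1/N)$.

Thus $\eta$ decays as a power of $N$, and Proposition 4.1 and Theorem 2.1 apply. ∎

Question 1 of JENSSEN *et al.* (2024) asks for efficient sampling at this density scale when $F$ is not bipartite. Corollary 4.3 answers it for strictly 2-balanced $F$ in the stated range of $c$.

### 4.3. Concluding remarks

Theorem 3.1 shows that $\mathrm e$ is the right constant for the class of dilute systems. It does not show that the algorithm is slow on each example of this section once $K>\mathrm e$. Theorem 2.1 says nothing about a fixed lattice such as $\mathbb Z^2$ near its threshold, or about the random-cluster model. We do not know whether the condition on common neighbours in Corollary 4.2 can be dropped.
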